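# Identifying Truncation Dependence: Archimedean Copulas with Unspecified Generator and Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A register lists the units that die during a study period, with their birth dates, and no other units. Dependence between lifetime and birth date is usually inferred from such data through a parametric copula. We assume only that the survival copula is Archimedean, with an unknown generator whose second derivative is positive and continuous, and that the unknown margins are continuous and strictly increasing. Unless the copula is Frank's or the independence copula, a study period of any positive length identifies the copula, the birth distribution, the lifetime distribution up to the oldest observable age, and the selection probability. For the excepted copulas the selection probability is not identified, and we determine what is. Outside the exceptions, a Lipschitz stability bound yields root-$n$ estimators and finite-sample confidence bands for the survival functions of birth cohorts, away from the extreme ages and the earliest birth date. There the unobserved sample size can also be estimated consistently. It always has a lower confidence bound. If units can outlive the oldest observable age, every upper bound of level $1-\gamma$ is infinite with probability at least $1-\gamma$ minus the selection probability.

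## 1 Introduction

Double truncation arises when units are recorded only if they die during a study period. For truncation that is independent of the lifetime, nonparametric estimation goes back to Efron and Petrosian (1999) and Shen (2010). Martin and Betensky (2005) test independence on the observable region. For dependent one-sided truncation, Chaieb et al. (2006) and Emura and Wang (2012) combine unspecified margins with a parametric copula, and Ding (2012) gives identifiability conditions for such families. Moreira et al. (2021) carry this approach over to double truncation. Their preprint leaves open whether Ding's condition still identifies the model. For dependent censoring, Czado and Van Keilegom (2023) identify a parametric model, and Tedesco (2026) identifies an unspecified Archimedean copula by means of an excluded covariate.

Our starting point is Toparkus and Weißbach (2025a). Units are born during a period of length $G$, which is followed by a study period of length $s$. A unit with lifetime $X$ and age $T$ at the start of the study is recorded if $T\le X\le T+s$. The authors take $X$ exponential, $T$ uniform and the copula of Gumbel-Barnett type, and they test for a trend in the life expectancy of German enterprises. They list all three assumptions as limitations, and they ask for inference about the latent sample size $n$. Both marginal assumptions are in doubt for their data (Weißbach and Dörre, 2022; Toparkus and Weißbach, 2025b). The underlying question is what deaths alone reveal about a trend in survival, when each cohort is seen for only $s$ years and no survivors are counted.

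We drop the three parametric assumptions and keep one property of their model, that the survival copula is Archimedean. We require a smooth, strictly convex generator and continuous, strictly increasing margins. Within this class, and without covariates, we show the following.

- The data identify the copula, the birth distribution, the selection probability and the lifetime distribution up to age $G+s$. The only exceptions are Frank's family and independence (Theorem 1). Dependence thus reveals the share of unobserved units, which independence does not.
- Outside the exceptions, cohort survival functions are estimable at the parametric rate, away from the ages $0$ and $G+s$ and from $T=G$ (Theorems 2 and 3). No smoothing and no derivative bounds are needed.
- Outside the exceptions, $n$ is consistently estimable. Confidence statements about $n$ are in general one-sided (Theorem 4).

To our knowledge, identification with an unspecified generator has not been established before for truncated data.

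The proof uses a symmetry. An Archimedean law is invariant under a flow that raises $X$ and lowers $T$. Two models that fit the same data supply two such flows, and we show that the flows must agree except in Frank's case. This is suggested by the classical fact that a surface with two independent Killing fields has constant curvature. The functional equation that appears is of Sutô type (Lundberg, 1999). Lemma 2, which we prove directly, is a quantitative version in the spirit of Korn's inequality. The step from flows to margins is a stability argument for Cauchy's equation, as in Hyers (1941). The treatment of $n$ follows the ideas of Bahadur and Savage (1956), Donoho (1988) and Mao and Lindsay (2007).

Section 2 defines the population and the sampling design. Section 3 proves identification and its stability. Section 4 treats estimation, a test for independence and the latent sample size. Section 5 discusses limitations.

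## 2 Population model and sampling

### 2.1 Population and latent sample

Let $0<G<\infty$ and $0<s<\infty$ be known.

**(A1) Generator:** $\psi:[0,\infty]\to[0,1]$ is continuous with $\psi(0)=1$ and $\psi(\infty)=0$. On $(0,\infty)$ it is twice continuously differentiable with $\psi''>0$.

**(A2) Marginal distributions:** The distribution function $F^X$ is continuous, has $F^X(0)=0$ and is strictly increasing on $[0,G+s]$. The distribution function $F^T$ is continuous and increases strictly from $0$ to $1$ on $[0,G]$.

**(A3) Archimedean survival copula:** The pairs $(X_i,T_i)$, $i=1,\dots,n$, are i.i.d. with
$$
S_\theta(x,t):=\Pr\nolimits_\theta(X>x,\,T>t)=\psi\{a(x)+b(t)\},\tag{1}
$$
where $a:=\psi^{-1}(1-F^X)$ and $b:=\psi^{-1}(1-F^T)$.

The parameter space $\Theta$ consists of all such triples $\theta=(\psi,F^X,F^T)$. The survival copula is $C_\theta(u,v)=\psi\{\psi^{-1}(u)+\psi^{-1}(v)\}$. The pair $(a(X),b(T))$ has density $\psi''(y+z)$ on $(0,\infty)^2$. Replacing $(\psi,a,b)$ by $(\psi(\cdot/\sigma),\sigma a,\sigma b)$ with $\sigma>0$ leaves (1) unchanged, and we call this *rescaling*.

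The model of Toparkus and Weißbach (2025a) has $\psi(r)=\exp\{(1-e^r)/\vartheta\}$ for $0<\vartheta<1$, and $\psi(r)=e^{-r}$ for $\vartheta=0$. The class also contains the Gumbel-Hougaard, Joe and Ali-Mikhail-Haq families and the positively dependent Clayton copulas (Nelsen, 2006, Chapter 4).

We call $\theta$ *exceptional* if, up to rescaling, $\psi$ is Frank's generator
$$
\psi(r)=-\vartheta^{-1}\log\{1-(1-e^{-\vartheta})e^{-r}\},\qquad \vartheta\in\mathbb R,\tag{2}
$$
where $\vartheta=0$ stands for $e^{-r}$, that is, for independence. A Gumbel-Barnett generator with $\vartheta>0$ is not exceptional, because it decays faster than any exponential. Appendix A proves the only property of non-exceptional generators that we use.

**Lemma 1.** *If $\theta\in\Theta$ is not exceptional, there is a compact interval $Z_0\subset(0,\infty)$ on which no positive multiple $\phi$ of $\psi'$ satisfies an equation*
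$$
\phi'=c_0+c_1\phi+c_2\phi^2\tag{3}
$$
*with real constants $c_0,c_1,c_2$.*

### 2.2 Data

**(A4) Observation:** A pair is observed if and only if it lies in $D:=\{(x,t):0\le t\le G,\ t\le x\le t+s\}$.

Let $\alpha_\theta:=\Pr_\theta\{(X,T)\in D\}>0$ be the selection probability. Let $P_\theta$ be the law of $(X,T)$ given $(X,T)\in D$. The number $M$ of observations is Binomial$(n,\alpha_\theta)$, and given $M$ the observations are i.i.d. with law $P_\theta$. The value of $n$ is unknown.

The central quantity is
$$
N_\theta(x,t):=S_\theta(x,t)/\alpha_\theta=\Psi\{a(x)+b(t)\},\qquad \Psi:=\psi/\alpha_\theta .
$$
It counts the latent units with $X>x$ and $T>t$ per observed unit. For a function $H$ and a rectangle $R=[x,x']\times[t,t']$, write
$$
H[R]:=H(x,t)-H(x',t)-H(x,t')+H(x',t').
$$
Then $P_\theta(R)=N_\theta[R]$ for $R\subset D$. We compare laws on $D$ by the Kolmogorov distance
$$
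d(P,Q):=\sup_{R\subset D}|P(R)-Q(R)|,
$$
where $R$ ranges over such rectangles. A subscript $0$ on a model quantity refers to the true parameter $\theta_0$.

## 3 Identification

Let $\pi_\theta:=F^X(G+s)$ be the probability of dying by the oldest observable age.

**Theorem 1.** *Assume (A1)–(A4), and let $\theta_0,\theta\in\Theta$ satisfy $P_\theta=P_0$.*

*(a) If $\theta_0$ is not exceptional, then $C_\theta=C_0$, $F^T=F_0^T$, $F^X=F_0^X$ on $[0,G+s]$, and $\alpha_\theta=\alpha_0$.*

*(b) If $\theta_0$ is exceptional with Frank parameter $\vartheta_0$, then $\theta$ is exceptional, and its Frank parameter satisfies $\vartheta\pi_\theta=\vartheta_0\pi_0$. The two laws of $(X,T)$ given $X\le G+s$ coincide, and $\alpha_\theta=\alpha_0\pi_\theta/\pi_0$. Every value $\pi_\theta\in(0,1]$ occurs for some $\theta\in\Theta$ with $P_\theta=P_0$.*

Part (a) will follow from a stability bound. Write $\operatorname{osc}_B H:=\sup_BH-\inf_BH$.

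**Theorem 2.** *Assume (A1)–(A4), and let $\theta_0$ be non-exceptional. Let $B=[x_1,x_2]\times[0,t_1]$ with $0<x_1<x_2<G+s$ and $0<t_1<G$. There are $K<\infty$ and $d_0>0$, depending only on $\theta_0$, $B$ and $s$, such that every $\theta\in\Theta$ with $d(P_\theta,P_0)\le d_0$ satisfies*
$$
\operatorname{osc}_B(N_\theta-N_0)\le K\,d(P_\theta,P_0).
$$

The competitor $\theta$ ranges over all of $\Theta$. For small $s$, most of $B$ lies outside the observable region.

We work in the coordinates $y=a_0(x)$ and $z=b_0(t)$. The interior of $D$ is mapped onto an open connected set $U$. Its projections are $I=(0,a_0(G+s))$ and $J=(0,\infty)$, and $y+z$ takes every value in $(0,\infty)$ on $U$. For a competitor $\theta$, put
$$
f:=a\circ a_0^{-1},\qquad g:=b\circ b_0^{-1},\qquad H(y,z):=\Psi\{f(y)+g(z)\},\qquad H_0(y,z):=\Psi_0(y+z).
$$
The functions $f$ and $g$ are continuous and strictly increasing on $I$ and $[0,\infty)$ respectively. With $d:=d(P_\theta,P_0)$,
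$$
|H[R]-H_0[R]|\le d\tag{4}
$$
whenever $R$ is the image of a rectangle in $D$. This includes rectangles that reach $z=0$, and rectangles that reach $z=\infty$, where $H=H_0=0$.

Below, $O(d)$ denotes a term that is bounded by a constant times $d$ for all small $d$. Neither the constant nor the threshold for $d$ depends on $\theta$.

### 3.1 The linearised model

A *chain* is a finite sequence of compact rectangles $R_i=I_i\times J_i\subset U$ with nonempty interiors, such that the interiors of consecutive rectangles intersect. The sets
$$
I^*=\bigcup_i I_i,\qquad J^*=\bigcup_i J_i,\qquad Z^*=\bigcup_i (I_i+J_i)
$$
are compact intervals. By covering a path in $U$ with small squares, we can make them contain any given compact subintervals of $I$, $J$ and $(0,\infty)$.

Let $\phi:=\Psi_0'$. For continuous $\xi:I^*\to\mathbb R$ and $\eta:J^*\to\mathbb R$, define
$$
\Phi(y,z):=\phi(y+z)\{\xi(y)+\eta(z)\},\qquad |(\xi,\eta)|_*:=\max_i\sup_{R\subset R_i}|\Phi[R]|.
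$$
This seminorm measures the first-order change of the rectangle probabilities when the two axes are displaced by $\xi$ and $\eta$. It vanishes at the constant pair $e:=(1,-1)$.

**Lemma 2.** *Let $\theta_0$ be non-exceptional, and take a chain with $Z^*\supset Z_0$, where $Z_0$ comes from Lemma 1. There is $K_1<\infty$ such that all continuous $\xi,\eta$ satisfy*
$$
\max_{I^*\times J^*}|\xi(y)+\eta(z)|\le K_1|(\xi,\eta)|_* .
$$

**Proof.** *Step 1: reduction to finitely many numbers.* Fix $i$, and write $I_i=[\underline y,\overline y]$ and $J_i=[\underline z,\overline z]$. For $y\in I_i$, expanding the increment of $\Phi$ over $R=[\underline y,y]\times J_i$ gives
$$
\begin{aligned}
\xi(y)\{\phi(y+\overline z)-\phi(y+\underline z)\}
={}&\Phi[R]-\Phi(\underline y,\underline z)+\Phi(\underline y,\overline z)\\
&+\phi(y+\underline z)\eta(\underline z)-\phi(y+\overline z)\eta(\overline z).
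\end{aligned}\tag{5}
$$
The term in braces is positive and continuous, because $\phi'>0$. A symmetric formula holds for $\eta$. Let $L(\xi,\eta)$ be the finite vector of the values of $\xi$ and $\eta$ at the endpoints of all $I_i$ and $J_i$. Then, for some constant $K'$,
$$
\|\xi\|_\infty+\|\eta\|_\infty\le K'\{|(\xi,\eta)|_*+|L(\xi,\eta)|\}.\tag{6}
$$
Let $V$ be the null space of the seminorm. By (6), $L$ is injective on $V$, so $V$ has finite dimension. By (5), the elements of $V$ are continuously differentiable.

*Step 2: $V=\mathbb Re$.* For $(\xi,\eta)\in V$, the function $\Phi$ is on each $R_i$ the sum of a function of $y$ and a function of $z$. Hence so is
$$
(\partial_y-\partial_z)\Phi=\phi(y+z)\{\xi'(y)-\eta'(z)\}.
$$
The linear map $(\xi,\eta)\mapsto(\xi',-\eta')$ therefore sends $V$ into $V$, and it sends $e$ to zero.

Suppose that $V\neq\mathbb Re$. The induced map on the complexification of $V/\mathbb Re$ has an eigenvector. So there is a complex pair $(\xi,\eta)\notin\mathbb Ce$ in the complexification of $V$, and there are $\lambda,c\in\mathbb C$, with
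$$
\xi'=\lambda\xi+c,\qquad -\eta'=\lambda\eta-c .
$$
Put $r=y+z$. Let $E(r)=e^{\lambda r}$ if $\lambda\ne0$ and $E(r)=r$ if $\lambda=0$. Solving the two differential equations gives
$$
\xi(y)+\eta(z)=e^{-\lambda z}\{\beta_1E(r)+\beta_2\},\qquad(\beta_1,\beta_2)\neq(0,0).
$$
Thus $\Phi=e^{-\lambda z}\chi(r)$ with $\chi:=\phi\cdot(\beta_1E+\beta_2)$.

On $R_i$, the derivative $\partial_y\Phi=e^{\lambda y}e^{-\lambda r}\chi'(r)$ does not depend on $z$. So $e^{-\lambda r}\chi'(r)$ is constant on each $I_i+J_i$, and hence on $Z^*$. It follows that $\chi=\beta_3E+\beta_4$, and
$$
\phi=\frac{\beta_3E+\beta_4}{\beta_1E+\beta_2}
$$
on $Z^*$, apart from the finitely many zeros of the denominator. Since $\phi$ is strictly increasing, $\beta:=\beta_2\beta_3-\beta_1\beta_4\neq0$. Differentiation gives
$$
\phi'=\frac{(\beta_3-\beta_1\phi)^2}{\beta}\quad(\lambda=0),\qquad
\phi'=\frac{\lambda(\beta_3-\beta_1\phi)(\beta_2\phi-\beta_4)}{\beta}\quad(\lambda\ne0).
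$$
Taking real parts and using continuity yields (3) on $Z^*$. This contradicts Lemma 1.

*Step 3: the inequality.* Both sides of the claim are unchanged when a multiple of $e$ is added. We may therefore assume that $\xi$ vanishes at $\min I^*$. If the claim fails, there are such pairs with $\|\xi_l\|_\infty+\|\eta_l\|_\infty=1$ and $|(\xi_l,\eta_l)|_*\to0$. Along a subsequence, $L(\xi_l,\eta_l)$ converges. By (6), applied to differences, this subsequence converges uniformly. Its limit is a nonzero element of $V$ whose first component vanishes at $\min I^*$. This contradicts Step 2. ∎

### 3.2 Recovering the transformed margins

**Lemma 3.** *Let $\theta_0$ be non-exceptional, and let $I^*\subset I$ and $J^*\subset J$ be compact intervals. If $d$ is small enough, then after rescaling $\theta$ there are numbers $p$ and $q$, depending on $\theta$, such that*
$$
f(y)=y+p+O(d)\ \text{ on } I^*,\qquad g(z)=z+q+O(d)\ \text{ on } J^* .
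$$

**Proof.** Enlarge $I^*$ and $J^*$ so that they belong to a chain as in Lemma 2. Choose $\rho>0$, not depending on $\theta$, with three properties:

- The closed $\rho$-neighbourhood of each $R_i$ in the maximum norm lies in $U$.
- $\rho$ is at most the length $|I^*|$ of $I^*$.
- $4K_1W\rho\le1$, where $W$ is the maximum of $\Psi_0''$ on the closed $\rho$-neighbourhood of $Z^*$.

*Step 1: the flow of the competitor is almost a translation.* Let $h_0>0$ be the largest $h$ such that $f(y)+h\le f(y+\rho)$ on $I^*$ and $g(z)-h\ge g(z-\rho)$ on $J^*$. For $0\le h\le h_0$, put
$$
\xi_h(y):=f^{-1}\{f(y)+h\}-y\in[0,\rho],\qquad \eta_h(z):=g^{-1}\{g(z)-h\}-z\in[-\rho,0].
$$
The map $(y,z)\mapsto(y+\xi_h(y),z+\eta_h(z))$ leaves $H$ invariant. It sends a rectangle $R\subset R_i$ to a rectangle $R'\subset U$ with $H[R']=H[R]$. By (4),
$$
|H_0[R']-H_0[R]|\le2d .
$$
Let $\omega:=\max_{I^*\times J^*}|\xi_h+\eta_h|$, so that $\omega\le\rho$. Taylor's formula for $\Psi_0$ at the four corners of $R$ gives $|(\xi_h,\eta_h)|_*\le2d+2W\omega^2$. By Lemma 2,
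$$
\omega\le2K_1d+2K_1W\omega^2\le2K_1d+\omega/2 .
$$
Hence $\omega\le\delta:=4K_1d$. With $y_*:=\min I^*$ and $c(h):=\xi_h(y_*)$, we obtain
$$
|\xi_h-c(h)|\le2\delta,\qquad|\eta_h+c(h)|\le\delta .\tag{7}
$$
By the maximality of $h_0$, one of $\xi_{h_0}$ and $-\eta_{h_0}$ attains the value $\rho$. If $\delta\le\rho/8$, then (7) shows that both are at least $\rho/2$ everywhere.

*Step 2: $c$ is almost linear.* Put $w_*:=f(y_*)$. Then $[w_*,w_*+h_0]\subset f(I^*)$, because $y_*+\rho\in I^*$. A change of variables gives
$$
\int_{w_*}^{w_*+h_0}\{f^{-1}(w+h)-f^{-1}(w)\}\,dw=\int_{w_*}^{w_*+h}\{f^{-1}(w+h_0)-f^{-1}(w)\}\,dw .
$$
By (7), this implies $|h_0c(h)-hc(h_0)|\le4\delta h_0$.

Rescale $\theta$ by $\sigma=c(h_0)/h_0>0$. This multiplies $h$ and $h_0$ by $\sigma$ and leaves the displacements unchanged. Afterwards $c(h_0)=h_0$, and therefore
$$
|\xi_h-h|\le6\delta,\qquad|\eta_h+h|\le6\delta\qquad(0\le h\le h_0).
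$$

*Step 3: iteration.* Any $y\in I^*$ is reached from $y_*$ by steps that raise $f$ by $h_0$, followed by one shorter step. A full step has length at least $\rho/2$, so there are at most $2|I^*|/\rho+1$ steps. In each step, the increments of $y$ and of $f(y)$ differ by at most $6\delta$. Hence $f(y)-f(y_*)=y-y_*+O(d)$. The same argument, moving downwards from $\max J^*$, applies to $g$. ∎

### 3.3 Proof of Theorem 2

We first fix some objects that do not depend on $\theta$. Choose
$$
0<t^\dagger<x'<x''<s\ \text{ with } t^\dagger<G,\qquad G<x^\circ<G+s,\qquad \max(0,x^\circ-s)<t^\circ<G .
$$
Write $z^\dagger,y',y'',y^\circ,z^\circ$ for the images of these points, and put $r^\circ:=y^\circ+z^\circ$. Let $[y_1,y_2]\times[0,z_1]$ be the image of $B$. Let $Z\subset(0,\infty)$ be a compact interval whose interior contains $r^\circ$, $[y'/2,\,y''+z^\dagger+1]$ and $[y_1,\,y_2+z_1]$.

Take a compact set $\Gamma\subset U$ that contains $(y^\circ,z^\circ)$ and on which $y+z$ takes all values in $Z$. Choose $h_1>0$ such that the closed $2h_1$-neighbourhood $\Gamma'$ of $\Gamma$ lies in $U$, and such that
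$$
[y^\circ-2h_1,\,y^\circ+2h_1]\times[z^\circ-2h_1,\,\infty)\subset U .
$$
Apply Lemma 3 with intervals for which $I^*\times J^*\supset\Gamma'$, $\{y',y'',y_1,y_2\}\subset I^*$ and $\{z^\dagger,z_1\}\subset J^*$.

*Step 1: the generator.* Put $\Delta(r):=\Psi(r+p+q)-\Psi_0(r)$. Let $(y,z)\in\Gamma$, $r=y+z$ and $h,k\in[0,h_1]$. By Lemma 3 and the intermediate value theorem, the rectangle
$$
R'=[f^{-1}(y+p),\,f^{-1}(y+h+p)]\times[g^{-1}(z+q),\,g^{-1}(z+k+q)]
$$
is well defined for small $d$ and lies in $\Gamma'$. Its corners are within $O(d)$ of those of $R=[y,y+h]\times[z,z+k]$. In particular, $\Delta$ is defined on $Z$.

Since $H_0$ is Lipschitz on $\Gamma'$, (4) gives $H[R']=H_0[R]+O(d)$. This says that
$$
\Delta(r)-\Delta(r+h)-\Delta(r+k)+\Delta(r+h+k)=O(d)\qquad(r\in Z).\tag{8}
$$
Repeat the argument at $(y^\circ,z^\circ)$, with both rectangles extended to $z=\infty$. This gives
$$
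\Delta(r^\circ+h)-\Delta(r^\circ)=O(d).
$$
Every $r\in Z$ is a bounded number of steps of length at most $h_1$ away from $r^\circ$. So (8) yields $\Delta(r+h)-\Delta(r)=O(d)$ for all $r\in Z$ and $h\in[0,h_1]$. Summing a bounded number of these differences, we find a number $c_\theta$ with
$$
\Psi(r+p+q)=\Psi_0(r)+c_\theta+O(d)\qquad(r\in Z).\tag{9}
$$

*Step 2: the youngest cohorts.* Define
$$
\begin{aligned}
Q(w)&:=\Psi\{f(y')+q+w\}-\Psi\{f(y'')+q+w\},\\
Q_0(w)&:=\Psi_0(y'+w)-\Psi_0(y''+w).
\end{aligned}
$$
By strict convexity, $Q$ is strictly decreasing on its domain. On $[-y'/2,\,z^\dagger+1]$, the derivative $Q_0'$ is negative and bounded away from zero. On the same interval, $Q=Q_0+O(d)$ by (9) and Lemma 3.

For $0\le z\le z^\dagger$, the rectangle $[y',y'']\times[z,z^\dagger]$ is the image of a rectangle in $D$. By (4),
$$
Q\{g(z)-q\}-Q\{g(z^\dagger)-q\}=Q_0(z)-Q_0(z^\dagger)+O(d).
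$$
Since $z^\dagger\in J^*$, it follows that $Q\{g(z)-q\}=Q_0(z)+O(d)$. For a large enough constant $K'$ and small $d$, we thus have
$$
Q(z+K'd)\le Q\{g(z)-q\}\le Q(z-K'd).
$$
Hence $g(z)=z+q+O(d)$ on $[0,z^\dagger]$. Together with Lemma 3, this covers $[0,z_1]$.

*Step 3: conclusion.* On $[y_1,y_2]\times[0,z_1]$ we have $f(y)+g(z)=y+z+p+q+O(d)$. Then (9) gives $H=H_0+c_\theta+O(d)$ there. ∎

### 3.4 The selection probability and the copula

Theorem 2 determines $N_\theta$ up to an additive constant. The next lemma controls that constant from one side.

**Lemma 4.** *Let $\theta_0$ be non-exceptional, and let $\theta_l\in\Theta$ satisfy $d(P_{\theta_l},P_0)\to0$. Then $\limsup_l\alpha_{\theta_l}\le\alpha_0$. If $\alpha_{\theta_l}\to\alpha_0$, then $C_{\theta_l}\to C_0$ uniformly, and $S_{\theta_l}\to S_0$ uniformly on $[0,x_2]\times[0,G]$ for each $x_2<G+s$.*

**Proof.** Write the index $l$ for $\theta_l$, and put $c_l:=N_l(G,0)-N_0(G,0)$. By Theorem 2,
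$$
N_l=N_0+c_l+o(1)\quad\text{pointwise on }(0,G+s)\times[0,G).
$$
Using $N_l\ge0$ and letting $t\uparrow G$ gives $\liminf c_l\ge0$. Using $1/\alpha_l\ge N_l(x,0)$ and letting $x\downarrow0$ gives $\liminf(1/\alpha_l-c_l)\ge1/\alpha_0$. Together these prove the first claim.

If $\alpha_l\to\alpha_0$, the same two inequalities force $c_l\to0$. So $S_l\to S_0$ pointwise on $(0,G+s)\times[0,G)$. The bound $0\le S_l(0,t)-S_l(x,t)\le1-S_l(x,0)$ extends the convergence to $x=0$, and all functions vanish at $t=G$. Monotonicity and the continuity of $S_0$ make the convergence uniform on $[0,x_2]\times[0,G]$.

Let $\mathcal U$ be the set of $u\in(0,1]$ for which $C_l(u,\cdot)\to C_0(u,\cdot)$ uniformly. Copulas are Lipschitz with constant one in each argument, so $\mathcal U\supset(1-\pi_0,1]$. Archimedean copulas are associative. For $u,u'\in\mathcal U$ this gives
$$
C_l\{C_0(u,u'),v\}=C_l\{u,C_l(u',v)\}+o(1)=C_0\{C_0(u,u'),v\}+o(1),
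$$
uniformly in $v$. Hence $\psi_0^{-1}(\mathcal U)$ is closed under addition and contains an interval starting at zero. So $\mathcal U=(0,1]$, and the Lipschitz property gives uniform convergence on the unit square. ∎

**Proof of Theorem 1.** For (a), Theorem 2 with $d=0$ shows that $N_\theta-N_0$ is constant on $(0,G+s)\times[0,G)$. Letting $t\uparrow G$ shows that the constant is zero. Letting $x\downarrow0$ at $t=0$ gives $\alpha_\theta=\alpha_0$. Now apply Lemma 4 to the constant sequence $\theta_l=\theta$, and use continuity at $x=G+s$. Part (b) is proved in Appendix B. ∎

Two related models are also covered. The first places the Archimedean form on the distribution function, as Moreira et al. (2021) do for the Clayton and Frank families.

**Corollary 1.** *Assume (A1) and (A2).*

*(a) Replace (1) by $\Pr(X\le x,T\le t)=C_\theta\{F^X(x),F^T(t)\}$, and keep (A4). Within this class, the law of an observation determines the law of $(X,T)$ given $X\le G+s$.*

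*(b) Keep (A3), let $F^X$ be strictly increasing on $[0,\infty)$, and observe a pair whenever $T\le X$. Within this class, the law of an observation determines the law of $(X,T)$.*

**Proof.** (a) Given $X\le G+s$, the distribution function is again Archimedean. Its generator is $\psi(r_0+\cdot)/\psi(r_0)$ with $r_0=\psi^{-1}(\pi_\theta)$. The reflection $(x,t)\mapsto(G+s-x,\,G-t)$ maps $D$ onto itself. It turns this conditional law into a model that satisfies (A1)–(A3) with $\pi=1$. Both parts of Theorem 1 identify such a model.

(b) The law of an observation determines $P_\theta$ for every finite $s$. By Theorem 1, it determines the law of $(X,T)$ given $X\le G+s$. Let $s\to\infty$. ∎

## 4 Estimation and test for independence

Let $\hat P$ be the empirical law of the $M$ observations. Kiefer (1961) proved that there is an absolute constant $c\ge1$ with
$$
\Pr\{\sqrt m\,\|F_m-F\|_\infty>r\}\le ce^{-r^2}\qquad(r\ge0)
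$$
for the empirical distribution function $F_m$ of $m$ i.i.d. draws from any bivariate $F$. A rectangle has four corners. So for $\gamma\in(0,1)$ and $\kappa_\gamma:=4\sqrt{\log(c/\gamma)}$,
$$
\Pr\{\sqrt M\,d(\hat P,P_0)>\kappa_\gamma\mid M\}\le\gamma .\tag{10}
$$
Define
$$
\hat\Theta(\kappa):=\{\theta\in\Theta:\sqrt M\,d(\hat P,P_\theta)\le\kappa\},
$$
with $\hat\Theta(\kappa):=\Theta$ if $M=0$. Let $\hat\theta$ be any element of $\Theta$ that minimises $d(\hat P,P_\theta)$ up to $1/M$. Limits are taken as $n\to\infty$ with $\theta_0$ fixed, and in outer probability where necessary.

### 4.1 Cohort survival and independence

For a birth cohort $t<T\le t'$, the survival function from age $x_1$ onwards is
$$
S_\theta(x\mid t,t'):=\Pr\nolimits_\theta(X>x\mid X>x_1,\ t<T\le t')
=\frac{N_\theta(x,t)-N_\theta(x,t')}{N_\theta(x_1,t)-N_\theta(x_1,t')}.\tag{11}
$$
Let $\Theta^H\subset\Theta$ be the set of parameters under which $X$ and $T$ are independent.

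**Theorem 3.** *Assume (A1)–(A4).*

*(a) For every $\theta_0\in\Theta$ and every $n$, $\Pr\{\theta_0\in\hat\Theta(\kappa_\gamma)\}\ge1-\gamma$.*

*(b) Let $\theta_0$ be non-exceptional, let $B$ be as in Theorem 2, and fix $0\le t<t'\le t_1$. Uniformly over $\theta\in\hat\Theta(\kappa_\gamma)\cup\{\hat\theta\}$,*
$$
\operatorname{osc}_B(N_\theta-N_0)=O_P(n^{-1/2}),\qquad
\sup_{x_1\le x\le x_2}|S_\theta(x\mid t,t')-S_0(x\mid t,t')|=O_P(n^{-1/2}).
$$

*(c) The test that rejects independence when $\hat\Theta(\kappa_\gamma)\cap\Theta^H$ is empty has level at most $\gamma$ for every $n$. Its power tends to one at every $\theta_0\in\Theta\setminus\Theta^H$.*

**Proof.** Part (a), and the level in (c), follow from (10). Since $M/n\to\alpha_0$, the triangle inequality and (10) give
$$
d(P_\theta,P_0)=O_P(n^{-1/2})\quad\text{uniformly over }\hat\Theta(\kappa_\gamma)\cup\{\hat\theta\}.\tag{12}
$$
Theorem 2 then gives the first bound in (b). The second follows because an additive constant cancels in (11), and the true denominator is positive.

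For the power, take intervals $A_1,A_2$ and $A_1',A_2'$ whose four products lie in $D$. Consider
$$
P(A_1\times A_1')\,P(A_2\times A_2')-P(A_1\times A_2')\,P(A_2\times A_1').
$$
This determinant is Lipschitz in $P$ with respect to $d$, and it vanishes at $P_\theta$ for $\theta\in\Theta^H$.

Suppose that all such determinants vanish at $P_0$. Shrinking the intervals in the coordinates $(y,z)$ shows that $\log\psi_0''(y+z)$ has zero increment over every rectangle in $U$. Then $\log\psi_0''$ is affine on $(0,\infty)$. By (A1), $\psi_0$ is exponential, so $\theta_0\in\Theta^H$.

For $\theta_0\notin\Theta^H$ we therefore have $\inf_{\theta\in\Theta^H}d(P_\theta,P_0)>0$, and (12) completes the proof. ∎

The range of (11) over $\hat\Theta(\kappa_\gamma)$ is thus a confidence band that is valid in finite samples, simultaneously for all cohorts. In the setting of (b), its width is $O_P(n^{-1/2})$. Integrating over $[x_1,x_2]$ and comparing two cohorts gives a confidence interval of the same order for the change in restricted life expectancy.

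In the same setting, $M\{N_{\hat\theta}(x,t)-N_{\hat\theta}(x,t')\}$ estimates the expected number of cohort members who reach age $x\in[x_1,x_2]$, with relative error $O_P(n^{-1/2})$. This number includes the members who are never observed.

### 4.2 The latent sample size

Let $\bar\alpha(\kappa):=\sup\{\alpha_\theta:\theta\in\hat\Theta(\kappa)\}$, with the value one if the set is empty. It corresponds to the smallest population that is compatible with the data.

**Theorem 4.** *Assume (A1)–(A4).*

*(a) For every $\theta_0\in\Theta$ and every $n$,*
$$
\Pr\left\{n\ge\frac{M-\sqrt{M/\gamma}}{\bar\alpha(\kappa_\gamma)}\right\}\ge1-2\gamma .
$$

*(b) Let $\theta_0$ be non-exceptional. Then $\hat n:=M/\bar\alpha(M^{1/4})$ satisfies $\hat n/n\to1$ in probability. Any $\tilde\theta\in\hat\Theta(M^{1/4})$ with $\alpha_{\tilde\theta}\ge\bar\alpha(M^{1/4})-1/M$ is uniformly consistent for $C_0$, for $F_0^T$, and for $F_0^X$ on $[0,x_2]$ for each $x_2<G+s$.*

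*(c) Let $\bar n$ be a statistic with values in $[0,\infty]$ such that $\Pr_{\theta,n}(\bar n\ge n)\ge1-\gamma$ for all $\theta\in\Theta$ and all $n$. If $\pi_0<1$, then for every $n$,*
$$
\Pr\nolimits_{\theta_0,n}(\bar n=\infty)\ge1-\gamma-\alpha_0 .
$$

**Proof.** (a) Put $\mu=n\alpha_0$. By Chebyshev's inequality, $M\le\mu+\sqrt{\mu/\gamma}$ with probability at least $1-\gamma$. This event implies $M-\sqrt{M/\gamma}\le\mu$. By Theorem 3(a), $\bar\alpha(\kappa_\gamma)\ge\alpha_0$ with probability at least $1-\gamma$. The two events together imply the claim.

(b) With probability tending to one, $\theta_0\in\hat\Theta(M^{1/4})$. On this event $\bar\alpha(M^{1/4})\ge\alpha_0$, and every member of the set satisfies $d(P_\theta,P_0)\le2M^{-1/4}$. The first part of Lemma 4 gives $\bar\alpha(M^{1/4})\to\alpha_0$ in probability. Together with $M/n\to\alpha_0$, this proves the claim for $\hat n$. The second part of Lemma 4 proves the claim for $\tilde\theta$.

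(c) For $0<\varepsilon<1$, keep $a_0$ and $b_0$ in (1) and use the generator
$$
\psi_\varepsilon(r):=\sqrt\varepsilon\,\psi_0(r)+(1-\sqrt\varepsilon)\,e^{-\varepsilon r}.
$$
This defines a parameter $\theta_\varepsilon\in\Theta$, whose law is a mixture of two components. The second component gives $D$ probability at most $\varepsilon a_0(G+s)$, and $a_0(G+s)$ is finite because $\pi_0<1$. As $\varepsilon\to0$, it follows that $\alpha_{\theta_\varepsilon}\to0$ and that $P_{\theta_\varepsilon}\to P_0$ in total variation.

Put $n_\varepsilon:=\lceil n\alpha_0/\alpha_{\theta_\varepsilon}\rceil$, which tends to infinity. Under $(\theta_\varepsilon,n_\varepsilon)$, the law of the data converges in total variation to that of a Poisson$(n\alpha_0)$ number of draws from $P_0$. The total variation distance between Binomial$(n,\alpha_0)$ and Poisson$(n\alpha_0)$ is at most $\alpha_0$ (Barbour and Hall, 1984).

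For each finite $k$ we have $\Pr_{\theta_\varepsilon,n_\varepsilon}(\bar n\ge k)\ge1-\gamma$ once $n_\varepsilon\ge k$. Hence $\Pr_{\theta_0,n}(\bar n\ge k)\ge1-\gamma-\alpha_0$. Let $k\to\infty$. ∎

The units added in the proof of (c) have $T$ close to $G$ and outlive the study. So part (c) does not conflict with the two-sided bands of Theorem 3, which concern cohorts with $t'<G$.

## 5 Discussion

When the survival copula is Gumbel-Barnett with $\vartheta>0$, none of the three parametric assumptions of Toparkus and Weißbach (2025a) is needed for identification up to age $G+s$. The Archimedean form suffices. Under independence, by contrast, their estimate of the selection probability rests on the parametric margins, as Theorem 1(b) shows.

The Archimedean form is a real restriction, and it carries all extrapolation beyond $D$. Its implications on $D$ can be tested at level $\gamma$, by rejecting when $\hat\Theta(\kappa_\gamma)$ is empty. The Farlie-Gumbel-Morgenstern family is not Archimedean and is not covered. If $\pi_0<1$, the data say nothing about the shape of $F^X$ beyond $G+s$, so only restricted life expectancies are identified.

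The constant in Theorem 2 depends on $\theta_0$ and on $s$. It cannot be uniform near the exceptional family, and we expect it to be large for weak dependence or a short study period. The bands keep their coverage in those cases but may be wide. We have not derived a limit distribution or an efficiency bound. The estimators are defined by infinite-dimensional optimisation problems, and we give no algorithm, simulation or data analysis.

## Appendix A: Proof of Lemma 1

A positive multiple of $\psi'$ satisfies an equation of the form (3) if and only if $\psi'$ does. Suppose that $\psi'$ satisfies such an equation on every compact interval. Since $\psi'$ is strictly increasing, the coefficients are unique. So a single equation holds on all of $(0,\infty)$.

As $r\to\infty$, we have $\psi'(r)\to0$ and hence $\psi''(r)\to c_0$. This forces $c_0=0$. Then $\{\log(-\psi')\}'=c_1+c_2\psi'$, which integrates to
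$$
-\psi'(r)\,e^{-c_2\psi(r)}=c_3e^{c_1r},\qquad c_3>0 .
$$
The left side is integrable at infinity, so $c_1<0$. Integrating over $(r,\infty)$ and using $\psi(0)=1$ gives
$$
\int_0^{\psi(r)}e^{-c_2w}\,dw=e^{c_1r}\int_0^1e^{-c_2w}\,dw .
$$
Up to rescaling, this is (2) with $\vartheta=c_2$. So $\theta$ is exceptional. ∎

## Appendix B: Proof of Theorem 1(b)

If $\theta$ were not exceptional, part (a) with the roles exchanged would give $C_0=C_\theta$. A copula determines its generator up to rescaling, so this is impossible. Hence both generators have the form (2) and are real analytic on $(0,\infty)$.

Take a rectangle in $U$ with vertical side $[z,z']$. By (4) with $d=0$, for $y$ in its horizontal side,
$$
\Psi\{f(y)+g(z)\}-\Psi\{f(y)+g(z')\}=\Psi_0(y+z)-\Psi_0(y+z')+\text{const}.
$$
The map $w\mapsto\Psi\{w+g(z)\}-\Psi\{w+g(z')\}$ is analytic with nonvanishing derivative. So $f$ is analytic on $I$, and in the same way $g$ is analytic on $J$.

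The analytic function $\partial_y\partial_z(H-H_0)$ vanishes on $U$, and therefore on $I\times J$. Thus the two latent laws are proportional on $(0,G+s)\times(0,G)$. They coincide given $X\le G+s$, and $\alpha_\theta/\pi_\theta=\alpha_0/\pi_0$.

Let $C^\vartheta$ denote Frank's copula. It equals its own survival copula (Frank, 1979), and
$$
C^\vartheta(u,v)=-\frac1\vartheta\log\left\{1+\frac{(e^{-\vartheta u}-1)(e^{-\vartheta v}-1)}{e^{-\vartheta}-1}\right\},\qquad C^0(u,v)=uv .
$$
For $\pi\in(0,1]$, substitution gives the truncation identity (see also Hofert, 2021)
$$
C^\vartheta(\pi u,v)/\pi=C^{\vartheta\pi}\{u,\,C^\vartheta(\pi,v)/\pi\}.
$$
So the law of $(X,T)$ given $X\le G+s$ has copula $C^{\vartheta\pi_\theta}$. Its margins are $F^X/\pi_\theta$ and $C^\vartheta(\pi_\theta,F^T)/\pi_\theta$. Equality of the conditional laws gives $\vartheta\pi_\theta=\vartheta_0\pi_0$.

Conversely, let $\pi\in(0,1]$ be given. Put $\vartheta:=\vartheta_0\pi_0/\pi$ and $F^X:=\pi F_0^X/\pi_0$ on $[0,G+s]$, and extend $F^X$ to a continuous distribution function. Define $F^T$ by
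$$
C^\vartheta(\pi,F^T)/\pi=C^{\vartheta_0}(\pi_0,F_0^T)/\pi_0 .
$$
This is possible because $v\mapsto C^\vartheta(\pi,v)/\pi$ is an increasing homeomorphism of $[0,1]$. The resulting $\theta$ lies in $\Theta$ and has the same conditional law as $\theta_0$. Hence $P_\theta=P_0$ and $\pi_\theta=\pi$. ∎
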